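# Assortment Optimization under a Single Transition Model: A Short Proof of Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nip, Wang and Wang proved that assortment optimization under the Markov chain choice model with single transition is strongly NP-hard, even when every product can transit to at most two products. We give a simpler proof. We keep their transition graph, but choose the revenues and arrival probabilities so that the expected revenue is an affine function of the size of a cut. Checking the reduction then amounts to three sums: $0+3+3=6$, $2+2+3=7$ and $2+2+2=6$. The same identity rules out a polynomial time approximation scheme unless P = NP. As a complement, we give a short proof of their guarantee for revenue-ordered assortments and improve its logarithmic term to the correct order.

**Key words:** assortment optimization, choice model, maximum cut, revenue-ordered assortment

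## 1. Introduction

An online seller whose customer asks for an unavailable product can respond by recommending substitutes. Nip et al. (2017) describe this situation by the Markov chain choice model with single transition (MCST). The seller picks an assortment and, for each product left out, a set of recommendations. A customer who finds her product missing either buys a recommended product or leaves.

The central complexity result for this model is Theorem 3 of Nip et al. (2017): maximizing the expected revenue is strongly NP-hard, even with at most two transitions out of each product. Their proof encodes the independent set problem. Independence is a constraint, whereas the seller is unconstrained, so the constraint is enforced by a penalty. The arrival probabilities are tuned to the target size of the independent set, and a separate argument shows that violating the constraint never pays.

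In this paper, we remove the penalty and the arguments that go with it. Our contributions are the following:

1. We prove the hardness theorem at full strength from one identity. For every vertex set $U$ of a graph with $m$ edges, the best revenue from offering exactly the vertices in $U$ is $2+\mathrm{cut}(U)/(3m)$. The proof uses only the definition of the model and the NP-completeness of maximum cut.
2. We deduce from the same identity that the problem is NP-hard to approximate within some constant factor.
3. Independently of the above, we give a short proof of the guarantee of Nip et al. (2017) for revenue-ordered assortments. It yields a stronger bound and corrects their claim that the logarithmic term is tight.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the results, and Section 5 concludes. The proofs of the numbered statements are in the Appendix, where the proof of Theorem 1 can be read directly after Section 3.

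## 2. Related Work

The Markov chain choice model is due to Blanchet et al. (2016), who solve its assortment problem in polynomial time. Limiting the number of substitutions can make the problem harder. Feldman et al. (2019) prove strong NP-hardness when each customer ranks at most two products. In their model, the seller has no control over recommendations.

Cut problems have been used in the study of other choice models, including the paired combinatorial logit model (Zhang et al. 2020, Ghuge et al. 2022) and the multivariate multinomial logit model (Chen et al. 2022). The counting fact behind our reduction is folklore: twice the number of edges meeting a vertex set equals its degree sum plus the size of its cut.

Revenue-ordered assortments are optimal under the multinomial logit model (Talluri and van Ryzin 2004), and our Lemma 1 is the standard averaging argument for that fact. Aouad et al. (2018) and Berbeglia and Joret (2020) prove logarithmic guarantees for much larger classes of models. We borrow from the latter paper the idea of weighting revenue thresholds by $dx/x$. Berbeglia et al. (2021) compare revenue-ordered assortments with a seller who can personalize, as we do in Section 4.2.

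The closest work is Nip et al. (2017), published as Nip et al. (2021). Theorem 1 below is theirs, and so is the arrangement into edge products, vertex products and one extra product. What is new in our proof is the choice of parameters that turns their graph into an exact encoding of cuts. We know of no earlier proof other than theirs. Theorem numbers and comparisons refer to the arXiv version, as we have not seen the full text of the journal version.

## 3. Model

There is a finite set $\mathcal N$ of products, and $0$ denotes the no-purchase option. Product $j$ has a revenue $r_j\ge 0$, an arrival probability $\lambda_j\ge0$, and transition weights $v_{ji}\ge0$ for $i\in\mathcal N\cup\{0\}$. These satisfy $\sum_j\lambda_j=1$ and $\sum_i v_{ji}=1$. We say that $j$ *can transit to* $i$ if $v_{ji}>0$.

The seller offers a set $S\subseteq\mathcal N$. A customer arriving at $j\in S$ buys $j$. A customer arriving at $j\notin S$ is shown a set $R\subseteq S$, which the seller may choose separately for each $j$. Her expected payment is then

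$$f_j(R)=\frac{\sum_{i\in R}r_iv_{ji}}{v_{j0}+\sum_{i\in R}v_{ji}},$$

where $0/0=0$, as in Nip et al. (2017). With the best recommendations, a customer arriving at $j$ therefore pays

$$g_j(S)=\begin{cases}r_j,& j\in S,\\ \max_{R\subseteq S}f_j(R),& j\notin S.\end{cases}$$

The *MCST problem* is to maximize $\mathbf R(S)=\sum_j\lambda_jg_j(S)$ over $S\subseteq\mathcal N$. We write $\mathrm{OPT}$ for its optimal value.

## 4. Heterogeneous Case

In this section, the transition weights may depend on the starting product. We first treat the complexity of the problem and then turn to revenue-ordered assortments.

### 4.1. Transit to Two Products

**Theorem 1 (Theorem 3 in Nip et al. 2017).** *The MCST problem is strongly NP-hard on instances in which no product can transit to more than two products.*

The idea is to make each edge of a graph pull the seller in two directions. Offering an endpoint captures the customer who arrives at the edge. Withholding an endpoint sends the customer who arrives at that endpoint to a more expensive product. With revenues $0$, $2$ and $3$, offering both endpoints is exactly as good as offering neither, and offering just one is better. The seller is thus rewarded for cutting edges. Every vertex set defines a cut, so there is no feasibility condition to enforce, and the instance does not depend on the target cut size.

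The proof also has the following consequence.

**Corollary 1.** *Fix $0<\delta<1/221$. Unless P = NP, no polynomial time algorithm achieves revenue at least $(1-\delta)\mathrm{OPT}$ on all instances in which no product can transit to more than two products.*

### 4.2. Performance Bound of Revenue-Ordered Assortments

Let $S_x=\{i:r_i\ge x\}$, and define

$$b_j=\max\Big\{r_j,\ \max_{R\subseteq\mathcal N}f_j(R)\Big\}.$$

Clearly $g_j(S)\le b_j$ for every $S$, so $\mathrm{OPT}\le\sum_j\lambda_jb_j$. If $b_j=r_j$, the seller collects $b_j$ by offering $j$. The next lemma covers the other case.

**Lemma 1.** *If $b_j>r_j$, then $g_j(S)=b_j$ for every $S\supseteq S_{b_j}$ with $j\notin S$. In particular, $g_j(S_x)=b_j$ whenever $r_j<x\le b_j$.*

**Remark.** Suppose the revenues take at most two values. Then $S=\{j:b_j=r_j\}$ contains every product of the highest revenue, and hence contains $S_{b_j}$ for each $j\notin S$. By Lemma 1, it collects $b_j$ from every customer and is optimal. The lemma also shows that $b_j=\max_x g_j(S_x)$, and its proof shows that it suffices to try the recommended sets $S_x$. Thus $S$ can be found in polynomial time, and the three revenue levels in the proof of Theorem 1 cannot be reduced to two unless P = NP. $\square$

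Now assume that all revenues are positive. Let $d$ be the number of distinct revenues, let $\rho=r_{\max}/r_{\min}$, and let $\mathbf R^{ro}=\max_x\mathbf R(S_x)$. Logarithms are natural.

**Theorem 2.** *Let $a\ge1$ be the solution of $a^a=\rho$. Then*

$$\mathbf R^{ro}\ \ge\ \max\Big\{\frac1d,\frac1a\Big\}\,\mathrm{OPT}.$$

*Moreover, for every integer $k\ge2$ there is an instance with $d=k+1$ and $a=k$ in which every revenue-ordered assortment, however ties are broken, earns at most $(3/k)\,\mathrm{OPT}$.*

Since $a\le 1+a\log a=1+\log\rho$, Theorem 2 implies the guarantee $\max\{1/d,\,1/(1+\log\rho)\}$ in Theorem 6 of Nip et al. (2017). It also confirms that the order $1/d$ is tight.

Their theorem further asserts that the ratio can be $O(1/(1+\log\rho))$. This cannot hold as $\rho\to\infty$, because $(1+\log\rho)/a\ge\log a\to\infty$. The correct order is $1/a\sim\log\log\rho/\log\rho$. In their example the ratio is $2/k+O(\epsilon)$ while $\log\rho=(k-1)\log(1/\epsilon)$. The factor $\log(1/\epsilon)$ is not a constant, since $\epsilon$ must shrink as $k$ grows.

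## 5. Conclusion

We showed that the MCST problem with two transitions per product contains the maximum cut problem, up to an affine change of the objective. This gives a short proof of strong NP-hardness and a hardness of approximation result. We also found the worst-case order of revenue-ordered assortments in terms of $r_{\max}/r_{\min}$.

We have not tried to optimize the constant in Corollary 1. Determining the best approximation ratio achievable in polynomial time would be a natural next step.

## Appendix

**Proof of Theorem 1.** For a graph $G=(V,E)$ and $U\subseteq V$, let $\mathrm{cut}(U)$ be the number of edges with exactly one endpoint in $U$. The following problem is NP-complete (Garey et al. 1976).

> **Maximum Cut Problem:** Given a simple graph $G$ with $m\ge1$ edges and an integer $1\le k\le m$, decide whether $\mathrm{cut}(U)\ge k$ for some $U\subseteq V$.

The products are the edges, with revenue $0$, the vertices, with revenue $2$, and one product $t$, with revenue $3$. An edge transits to each of its two endpoints with weight $1/2$. A vertex transits only to $t$, and $t$ only to the no-purchase option. The customer picks a uniformly random edge $e=uw$ and arrives at $e$, $u$ or $w$ with equal probability. Thus $\lambda_e=1/(3m)$, $\lambda_u=\deg(u)/(3m)$, $\lambda_t=0$, and

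$$\mathbf R(S)=\frac1{3m}\sum_{e=uw\in E}\big(g_e(S)+g_u(S)+g_w(S)\big).$$

Fix $U=S\cap V$. A customer at a vertex pays $2$ if the vertex is in $U$, and at most $3$ otherwise. A customer at an edge pays at most $2$ if the edge meets $U$, and $0$ otherwise. All these bounds are attained at once by offering and recommending $U\cup\{t\}$. The summand for $e=uw$ is then as follows.

| Endpoints of $e$ in $U$ | $g_e+g_u+g_w$ |
|:-:|:-:|
| none | $0+3+3=6$ |
| one | $2+2+3=7$ |
| both | $2+2+2=6$ |

Therefore

$$\max_{S:\ S\cap V=U}\mathbf R(S)=2+\frac{\mathrm{cut}(U)}{3m},\tag{1}$$

and $\mathrm{OPT}\ge 2+k/(3m)$ if and only if $G$ has a cut of size at least $k$. The construction takes polynomial time, and every number in it is a ratio of integers bounded by $7m$. Hence the problem is NP-hard in the strong sense. $\square$

The next two remarks are not needed for the proof.

**Remark.** The convention $0/0=0$ can be avoided. Use revenues $0,6,16$ in place of $0,2,3$. Give an edge $uw$ weight $1/3$ on each of $u,w,0$, and give a vertex weight $1/2$ on each of $t,0$. Every no-purchase weight is now at least $1/3$, and the three sums become $0+8+8=16$, $3+6+8=17$ and $4+6+6=16$. $\square$

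**Remark.** The choice of maximum cut conceals no work, since the same payments also give a reduction from the independent set problem. Keep the revenues $0,2,3$ and the weights from the proof, and set $\lambda_e=1/M$ and $\lambda_u=2/M$, where $M=m+2|V|$. Let $I=V\setminus U$, and let $e(I)$ count the edges inside $I$. The right side of (1) becomes $2+2(|I|-e(I))/M$. The maximum of $|I|-e(I)$ is the independence number of $G$, because deleting one endpoint of each edge inside $I$ leaves an independent set of size at least $|I|-e(I)$. $\square$

**Proof of Corollary 1.** For every fixed $\gamma>16/17$, it is NP-hard to find a cut of at least $\gamma$ times the maximum weight in a graph with positive edge weights (Håstad 2001, Trevisan et al. 2000). Identity (1) holds for such graphs if the customer picks an edge with probability proportional to its weight, and $m$ and $\mathrm{cut}(U)$ denote total weights.

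Let $c$ be the maximum weight of a cut. A uniformly random $U$ shows that $m\le2c$. If $\mathbf R(S)\ge(1-\delta)\mathrm{OPT}$, then (1) gives $6m+\mathrm{cut}(S\cap V)\ge(1-\delta)(6m+c)$. Hence

$$\mathrm{cut}(S\cap V)\ \ge\ c-\delta(6m+c)\ \ge\ (1-13\delta)\,c.$$

Finally, $1-13\delta>16/17$ when $\delta<1/221$. $\square$

**Proof of Lemma 1.** Choose $R$ with $f_j(R)=b_j>0$. Then $b_j$ is a weighted average of $0$ and the revenues $r_i$, $i\in R$. In particular, some $i\in R$ with $r_i\ge b_j$ has positive weight. Deleting the terms with $r_i<b_j$ cannot lower the average, so $f_j(R\cap S_{b_j})\ge b_j$. Adding further terms with $r_i\ge b_j$ keeps the average at least $b_j$, so $f_j(S_{b_j})\ge b_j$. The seller may recommend $S_{b_j}$ whenever $j\notin S$ and $S\supseteq S_{b_j}$. Since $g_j(S)\le b_j$ always holds, the lemma follows. $\square$

**Proof of Theorem 2.** We have $r_{\min}\le r_j\le b_j\le r_{\max}$ for every $j$. Also $g_j(S_{b_j})=b_j$: this is Lemma 1 if $b_j>r_j$, and otherwise $j\in S_{b_j}$. There are $d$ distinct sets $S_x$ with $r_{\min}\le x\le r_{\max}$. Adding their revenues gives

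$$d\,\mathbf R^{ro}\ge\sum_j\lambda_jb_j\ge\mathrm{OPT}.$$

Next, apply Lemma 1 and then the inequality $y\ge1+\log y$ with $y=ar_j/b_j$:

$$a\,r_j+\int_{r_{\min}}^{r_{\max}}g_j(S_x)\,\frac{dx}{x}\ \ge\ a\,r_j+b_j\log\frac{b_j}{r_j}\ \ge\ (1+\log a)\,b_j.$$

Multiply by $\lambda_j$ and sum over $j$. Since $\sum_j\lambda_jr_j=\mathbf R(S_{r_{\min}})\le\mathbf R^{ro}$, we obtain

$$(a+\log\rho)\,\mathbf R^{ro}\ge(1+\log a)\,\mathrm{OPT}.$$

As $a+\log\rho=a(1+\log a)$, it follows that $a\,\mathbf R^{ro}\ge\mathrm{OPT}$.

For tightness, we adapt the example of Nip et al. (2017), taking their parameter $\epsilon$ to be $1/k$. For $i=1,\dots,k$, create a product $p_i$ with revenue $k^{i-1}$ and a product $q_i$ with revenue $k^i$. Product $p_i$ transits only to $q_i$, and $q_i$ only to the no-purchase option. Customers arrive at $p_i$ with probability $Ck^{-i}$, where $C$ is the normalizing constant, and never arrive at $q_i$. Then $d=k+1$ and $\rho=k^k$, so $a=k$.

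Arrivals at $p_i$ contribute $C/k$ if $p_i$ is offered, $C$ if $q_i$ is offered without $p_i$, and $0$ otherwise. Offering $\{q_1,\dots,q_k\}$ thus earns $kC$. A revenue-ordered assortment containing $q_i$ contains every $p_l$ with $l\ge i+2$, so at most two indices contribute $C$. Its revenue is at most $2C+k\cdot C/k=3C$. $\square$
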